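\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Tt}{\tilde{\mathbf{T}}}

\title{A Short Proof of Uniform Stability for\\ Simple Hypergraph Kernel Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simple Hypergraph Kernel Convolution (SHKC) diffuses vertex features over a hypergraph and then mixes their channels. Li, Zhang, Xiao, Zhang and Luo bound its uniform stability using a proposition, three lemmas and an imported stability lemma. This paper obtains their bound from one positive eigenvector and two derivatives along a line. The proof is self-contained, gains a factor of four, and removes the exponential growth of the feature bound with the diffusion length. Moreover, it exposes a missing regularity hypothesis: for ReLU, the original statement is false without a further condition. We prove it for smooth activations and normalized smooth losses. For ReLU we prove it with a factor counting the vertices whose activation patterns differ between the two training runs, and we show that this factor cannot be removed.
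\end{abstract}

\section{Introduction}
In semi-supervised learning on a hypergraph, a model sees every vertex but only some of the labels. It generalizes well if exchanging one training vertex with one test vertex barely changes its predictions~\citep{elyaniv}. The main theorem of Li et al.~\citep{li} bounds this change for SHKC. Their proof rewrites the diffusion as a recursion over layers. It then bounds the hidden representations, their differences, two gradients and two gradient differences, and passes the resulting constants to a lemma of Cong et al.~\citep{cong}.

Most of these steps can be avoided. The diffusion has no trainable parameter, so SHKC is a network with one hidden layer applied to fixed vectors. After the lengths of these vectors are bounded, it remains to differentiate one scalar function twice.

However, the statement needs a correction. It does not specify the activation or the loss. Its proof takes ReLU and a Lipschitz loss, and estimates gradient differences with no term for a change in the slope of either. This omission is fatal: with ReLU and only the listed assumptions, \emph{the theorem is false}, so we do not prove that reading. We prove the stated bound in the case that the original computation treats, where the slopes agree in the two runs, and also in the smooth case.

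Our contributions are as follows: (i) we give a short, complete proof of the bound with its original constants; (ii) the same proof gives smaller constants, bounded in the diffusion length when the discount factor is at most one; (iii) we give a counterexample for ReLU, and a corrected bound which that example shows to be of the right order.

\section{Related Works}
\subsection{Stability of Graph and Hypergraph Convolutions}
The recursion for the distance between two training runs is that of Hardt et al.~\citep{hardt}. Verma and Zhang~\citep{verma} apply it to graph convolutions, and Ng et al.~\citep{ng} to hypergraph collaborative networks. Both treat one trainable layer, a smooth activation and stochastic gradients. Cong et al.~\citep{cong} give the transductive full-batch version used in~\citep{li}. We use the same recursion and prove it again. We know of no proof of the SHKC bound other than the argument in~\citep{li}.

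\subsection{Diffusion and Shallow Networks}
Wu et al.~\citep{wu} treat linear propagation as preprocessing. Row sums of powers of a normalized adjacency matrix can be bounded through its similarity to a stochastic matrix, as in Di Giovanni et al.~\citep{digiovanni}. Our eigenvector argument is a form of this standard fact. Deriving the stability of a shallow network from its Hessian is also a known method; see Richards and Rabbat~\citep{rabbat} and Richards and Kuzborskij~\citep{richards}.

\subsection{Nonsmooth Training}
Bassily et al.~\citep{bassily} show that on nonsmooth convex losses the stability of gradient descent need not improve with the sample size. Katende~\citep{katende} observes that ReLU losses have no global smoothness constant, although they can be smooth within an activation region. Our example refutes the SHKC stability bound itself, and not only its smoothness step. Counting changed activation patterns is familiar from convergence proofs such as that of Du et al.~\citep{du}.

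\section{Preliminaries}
\paragraph{Notation.} We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mbf 1$ for the all-ones vector. Inequalities between vectors are entrywise. The sigmoid $\sigma$ satisfies $|\sigma'|\le 1/4$ and $|\sigma''|\le 1/10$.

\subsection{The Model}
As in~\citep{li}, each hyperedge has at most $E$ vertices and each vertex lies in at most $D$ hyperedges. The vertex weights $Q(i,e)\in[0,1]$ vanish unless $i\in e$, and the diagonal matrix $\mbf W$ holds hyperedge weights $w(e)\in[0,1]$. The diagonal matrix $\mbf D_{\mathcal E}$ holds the degrees $\delta(e)=\sum_iQ(i,e)$, and $0\le\rho\le\rho_{max}$ on $[0,E]$. Put
\[
\mbf A=\mbf I+\mbf Q\mbf W\rho(\mbf D_{\mathcal E})\mbf Q^\top,\qquad
\Tt=\tilde{\mbf D}^{-1/2}\mbf A\tilde{\mbf D}^{-1/2},\qquad
d_T=\sqrt{1+\rho_{max}ED},
\]
where $\tilde{\mbf D}$ is the diagonal matrix of row sums of $\mbf A$. For $\alpha\ge0$, $\beta\in[0,1]$ and $L\ge1$, the features $\mbf x_i\in\mathbb R^d$ are diffused to
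\[
\mbf z_i=\sum_jF_{ij}\mbf x_j,\qquad
\mbf F=\frac\beta L\sum_{l=1}^L\alpha^l\Tt^l+(1-\beta)\mbf I .
\]
The parameters are $\p=(\mbf\Theta,\vec\omega)\in\mathbb R^{d\times M}\times\mathbb R^M$, with $\|\p\|^2=\|\mbf\Theta\|_F^2+\|\vec\omega\|_2^2$. For an entrywise activation $\psi$, the logit and the prediction at vertex $i$ are
\[
s_i(\p)=\vec\omega^\top\psi(\mbf\Theta^\top\mbf z_i),\qquad f_i(\p)=\sigma(s_i(\p)).
\]

\subsection{Training and Uniform Stability}
We use the setting of~\citep{cong}, which~\citep{li} adopts. Vertex $i$ has a label $y_i\in\{0,1\}$ and a loss $\ell_i$, written as a function of the logit. Its gradient $\mbf g_i=\ell_i'(s_i)\nabla s_i$ is computed by the chain rule, with $\mathrm{ReLU}'(0)=0$. On a set $U$ of $m$ training vertices, gradient descent runs
\[
\p_t=\p_{t-1}-\frac\eta m\sum_{i\in U}\mbf g_i(\p_{t-1}),\qquad t=1,\dots,T.
\]
Let $\p'_t$ be the run from the same initial point after one vertex of $U$ is exchanged with a test vertex. The model is \emph{$\mu$-uniformly stable} if $\max_j|f_j(\p_T)-f_j(\p'_T)|\le\mu$ for every such pair of runs.

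\paragraph{Assumptions.} The assumptions of~\citep{li} are
\[
\text{(i) }\|\mbf x_i\|_2\le C_x\text{ for all }i,\qquad
\text{(ii) }\|\mbf\Theta\|_2\le C_\Theta,\qquad
\text{(iii) }\|\vec\omega\|_2\le1 .
\]
The last two mean that all iterates lie in the convex set $\mathcal P$ which they define. Our regularity condition is that, for some $\nu\ge1$,
\[
\text{(iv) }\psi,\ell_i\in C^2,\qquad \psi(0)=0,\quad|\psi'|\le1,\quad|\psi''|\le\nu,\qquad \nu|\ell_i'|+|\ell_i''|\le1 .
\]
With $\nu=1$, this allows the identity, $\tanh$, and softplus shifted to vanish at $0$. It allows cross-entropy, for which $|\ell_i'|+|\ell_i''|=1-(1-|f_i-y_i|)^2$. It also allows every loss $\lambda\circ\sigma$ with $\lambda\in C^2$ and $|\lambda'|,|\lambda''|\le2$ on $(0,1)$, because $2(\frac14+\frac1{10}+\frac1{16})<1$. Absolute and squared error are of this form.

The last inequality in (iv) is a normalization: any loss with two bounded derivatives satisfies it after scaling, and scaling the loss amounts to scaling $\eta$. The statement in~\citep{li} is likewise normalized, since it omits the Lipschitz constant of the loss.

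\section{Two Phases for Bounding the Derivatives}
\subsection{Phase I: Topology}
The hypergraph affects the argument only through the lengths of the vectors $\mbf z_i$. Define
\[
C_*=\frac{\beta d_T}{L}\sum_{l=1}^L\alpha^l+1-\beta,\qquad
C_{\alpha\beta L}=\frac\beta L\sum_{l=1}^L(\alpha d_T)^l+1-\beta .
\]
\begin{proposition}[Length of diffused features]\label{prop:z}
Under (i), $\|\mbf z_i\|_2\le C_xC_*\le C_xC_{\alpha\beta L}$ for every $i$.
\end{proposition}
The proof, in Appendix~\ref{app:z}, treats all powers of $\Tt$ at once.

\subsection{Phase II: Channels}
The second estimate concerns a single input vector. Each channel may have its own activation, which will let us apply the estimate to ReLU.
\begin{lemma}[Two derivatives]\label{lem:d}
Let $\|\mbf z\|_2\le R$ and $s(\p)=\sum_c\omega_c\,\psi_c((\mbf\Theta^\top\mbf z)_c)$. Suppose the activations $\psi_c$ and a loss $\ell$ satisfy (iv), and put $K=R\sqrt{\max\{1,C_\Theta\}(1+C_\Theta)}$. Then, on $\mathcal P$,
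\[
\|\nabla s\|\le K,\qquad\|\nabla^2(\ell\circ s)\|_2\le K^2+R .
\]
\end{lemma}
The proof is in Appendix~\ref{app:d}.

\section{Uniform Stability of SHKC}
\subsection{The Stability Bound}
The bound stated in~\citep{li} is
\[
\mu_{SHKC}=\frac{2\eta L_\M G_\M}{m}\sum_{t=1}^T(1+\eta S_\M)^{t-1},
\]
where, with $R=C_xC_{\alpha\beta L}$,
\[
L_\M=R\max\{1,C_\Theta\},\quad G_\M=R(1+C_\Theta),\quad
S_\M=R^2\max\{1,C_\Theta\}^2+R^2C_\Theta+R .
\]
These three constants are the two of Lemma~\ref{lem:d}. Indeed, checking the cases $C_\Theta\le1$ and $C_\Theta\ge1$ gives
\begin{equation}\label{eq:const}
L_\M G_\M=K^2,\qquad S_\M=K^2+R .
\end{equation}

For ReLU we allow each loss either to satisfy (iv), or to be $\lambda_i\circ\sigma$ with $\lambda_i$ merely $1$-Lipschitz. At a kink of $\lambda_i$, training may use any slope in $[-1,1]$. A vertex $i$ common to both training sets \emph{flips} at time $t$ if its activation pattern $\psi'(\mbf\Theta^\top\mbf z_i)\in\{0,1\}^M$ differs between $\p_t$ and $\p'_t$. If its loss fails (iv), a difference in the slope $\lambda_i'(f_i)$ also counts as a flip.

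\begin{theorem}[Main result]\label{thm:main}
Assume (i)--(iii).
\begin{enumerate}
\item[(a)] Under (iv), SHKC is $\frac14\mu_{SHKC}$-uniformly stable, and hence $\mu_{SHKC}$-uniformly stable.
\item[(b)] Let $\psi$ be ReLU, with losses as above. If at most $k$ vertices flip at each time $t<T$, then
\[
\max_j|f_j(\p_T)-f_j(\p'_T)|\le\frac{k+1}{4}\,\mu_{SHKC}.
\]
\end{enumerate}
Both parts remain true with $C_*$ in place of $C_{\alpha\beta L}$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. We note that: (1) the computation in~\citep{li} corresponds to $k=0$, while (b) gives its conclusion for all $k\le3$; (2) for $\alpha\le1$ we have $C_*\le d_T$ for every $L$, whereas $C_{\alpha\beta L}$ grows exponentially if $\beta>0$ and $\alpha d_T>1$; (3) the theorem also holds if (ii) and (iii) are enforced by projecting each iterate onto $\mathcal P$, since this projection does not increase distances.

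\subsection{A Specific Instance: Failure without Regularity}
\begin{proposition}[Flips cannot be ignored]\label{prop:ex}
Let $1\le k<m$ and $0<\eta\le1$. There is an instance satisfying (i)--(iii), with ReLU, absolute error or cross-entropy, and $T=2$, in which exactly $k$ vertices flip and some test vertex $j$ has
\[
|f_j(\p_T)-f_j(\p'_T)|\ge\frac{\eta k}{160\,m},\qquad\text{while}\qquad\mu_{SHKC}<\frac{60\,\eta}{m}.
\]
The same two inequalities hold in an instance with the identity activation and a $1$-Lipschitz loss of the prediction with values in $[0,1]$.
\end{proposition}
The proof is in Appendix~\ref{app:ex}. Taking $k\ge9600$ contradicts the unqualified statement. Thus neither the regularity of the activation nor that of the loss can be dropped from (a), and the dependence on $k$ in (b) is optimal up to a constant factor.

\paragraph{Comparison with the Original Proof.}
Proposition~\ref{prop:z} replaces the $l_1$ bound on $\Tt$ and both inductions over diffusion steps. Lemma~\ref{lem:d} replaces the six estimates in the three lemmas of~\citep{li}, and~\eqref{eq:const} replaces the separate derivations of the three constants. The lemma imported from~\citep{cong} becomes one displayed recursion. No cited result is used in any proof, and Proposition~\ref{prop:ex} is not needed for Theorem~\ref{thm:main}.

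\section{Conclusion}
The stability of SHKC follows from the length of its diffused features and the Hessian of a shallow network. This gives the bound of~\citep{li}, with smaller constants, in the smooth case. For ReLU, each flipped vertex costs at most as much as one more exchanged vertex, and a cost of this order does occur.

\begin{thebibliography}{99}
\bibitem{bassily} R.~Bassily, V.~Feldman, C.~Guzm\'an and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
\bibitem{cong} W.~Cong, M.~Ramezani and M.~Mahdavi. On provable benefits of depth in training graph convolutional networks. NeurIPS, 2021. arXiv:2110.15174.
\bibitem{digiovanni} F.~Di~Giovanni, T.~K.~Rusch, M.~M.~Bronstein, A.~Deac, M.~Lackenby, S.~Mishra and P.~Veli\v{c}kovi\'c. How does over-squashing affect the power of GNNs? arXiv:2306.03589, 2023.
\bibitem{du} S.~S.~Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
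\bibitem{elyaniv} R.~El-Yaniv and D.~Pechyony. Stable transductive learning. COLT, 2006.
\bibitem{hardt} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
\bibitem{katende} R.~Katende. Why smooth stability assumptions fail for ReLU learning. arXiv:2512.22055, 2025.
\bibitem{li} F.~Li, J.~Zhang, X.~Xiao, B.~Zhang and D.~Luo. A simple hypergraph kernel convolution based on discounted Markov diffusion process. arXiv:2210.16884, 2022.
\bibitem{ng} M.~K.~Ng, H.~Wu and A.~Yip. Stability and generalization of hypergraph collaborative networks. arXiv:2308.02347, 2023.
\bibitem{richards} D.~Richards and I.~Kuzborskij. Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS, 2021. arXiv:2107.12723.
\bibitem{rabbat} D.~Richards and M.~Rabbat. Learning with gradient descent and weakly convex losses. arXiv:2101.04968, 2021.
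\bibitem{verma} S.~Verma and Z.-L.~Zhang. Stability and generalization of graph convolutional neural networks. KDD, 2019. arXiv:1905.01004.
\bibitem{wu} F.~Wu et al. Simplifying graph convolutional networks. ICML, 2019.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Proof of Proposition~\ref{prop:z}}\label{app:z}
\begin{proof}
The $i$-th row sum of $\mbf A$ is $1+\sum_eQ(i,e)w(e)\rho(\delta(e))\delta(e)\in[1,d_T^2]$. So $\mbf r=\tilde{\mbf D}^{1/2}\mbf 1$ satisfies $\mbf 1\le\mbf r\le d_T\mbf 1$, and $\Tt\mbf r=\tilde{\mbf D}^{-1/2}\mbf A\mbf 1=\mbf r$. Since $\Tt$ has nonnegative entries,
\[
\Tt^l\mbf 1\le\Tt^l\mbf r=\mbf r\le d_T\mbf 1 .
\]
Hence $\mbf F$ has nonnegative entries and row sums at most $C_*$, which gives $\|\mbf z_i\|_2\le C_xC_*$. Finally, $C_*\le C_{\alpha\beta L}$ because $d_T\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:d}}\label{app:d}
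\begin{proof}
Let dots denote derivatives at $\p\in\mathcal P$ in a direction $(\mbf V,\mbf v)$ with $\|\mbf V\|_F^2+\|\mbf v\|_2^2=1$. With $\mbf u=\mbf\Theta^\top\mbf z$ and $\mbf q=\mbf V^\top\mbf z$,
\[
\dot s=\sum_c\big(v_c\psi_c(u_c)+\omega_c\psi_c'(u_c)q_c\big),\qquad
\ddot s=\sum_c\big(2v_c\psi_c'(u_c)q_c+\omega_c\psi_c''(u_c)q_c^2\big).
\]
We have $|\psi_c(u_c)|\le|u_c|$, $\|\mbf u\|_2\le RC_\Theta$, $\|\mbf q\|_2\le R\|\mbf V\|_F$ and $\|\vec\omega\|_2\le1$. By Cauchy--Schwarz,
\begin{align*}
|\dot s|&\le RC_\Theta\|\mbf v\|_2+R\|\mbf V\|_F\le R\sqrt{1+C_\Theta^2}\le K,\\
|\ddot s|&\le2R\|\mbf v\|_2\|\mbf V\|_F+\nu R^2\le R+\nu R^2\le\nu(K^2+R).
\end{align*}
The second derivative of $\ell\circ s$ in this direction therefore satisfies
\[
|\ell''\dot s^2+\ell'\ddot s|\le(|\ell''|+\nu|\ell'|)(K^2+R)\le K^2+R .
\]
The direction was arbitrary and the Hessian is symmetric, so both bounds follow.
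\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Take $R=C_xC_{\alpha\beta L}$ or $R=C_xC_*$. In either case $\|\mbf z_i\|_2\le R$ by Proposition~\ref{prop:z}.

(a) Since $\mathcal P$ is convex and $|\ell_i'|\le1$, Lemma~\ref{lem:d} and~\eqref{eq:const} give, for $\p,\p'\in\mathcal P$,
\begin{equation}\label{eq:three}
|s_i(\p)-s_i(\p')|\le K\|\p-\p'\|,\quad
\|\mbf g_i(\p)\|\le K,\quad
\|\mbf g_i(\p)-\mbf g_i(\p')\|\le S_\M\|\p-\p'\| .
\end{equation}
Put $\Delta_t=\|\p_t-\p'_t\|$ and subtract the two updates. Use the third bound for the common vertices and the second for the exchanged pair:
\begin{equation}\label{eq:rec}
\Delta_t\le(1+\eta S_\M)\Delta_{t-1}+\frac{2\eta K}{m},\qquad\Delta_0=0 .
\end{equation}
Since $\sigma$ is $\frac14$-Lipschitz and $K^2=L_\M G_\M$,
\[
|f_j(\p_T)-f_j(\p'_T)|\le\frac K4\Delta_T\le\frac14\cdot\frac{2\eta K^2}{m}\sum_{t=1}^T(1+\eta S_\M)^{t-1}=\frac14\mu_{SHKC}.
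\]

(b) Wherever vertex $i$ has pattern $\mbf a\in\{0,1\}^M$, the values of $s_i$ and $\mbf g_i$ are those of the network with linear activations $\psi_c(u)=a_cu$. If $\ell_i$ fails (iv), replace it also by $b\,\sigma$, where $b\in[-1,1]$ is the current slope of $\lambda_i$. This leaves $\mbf g_i$ unchanged at that point. Lemma~\ref{lem:d} applies to each such network on all of $\mathcal P$.

Hence the second bound in~\eqref{eq:three} always holds, and the third holds at $(\p_t,\p'_t)$ for every common vertex that does not flip. The first also holds: along a segment, $s_i$ is continuous and the pattern changes only finitely often. Now use the second bound for the flipped vertices as well. This multiplies the last term of~\eqref{eq:rec}, and so the final bound, by at most $k+1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}\label{app:ex}
\begin{proof}
Let each vertex form its own hyperedge, with unit weights and $\rho\equiv1$. Take $\alpha=\beta=L=d=M=C_x=C_\Theta=1$. Then $\Tt=\mbf I$, $z_i=x_i$ and $R=d_T=\sqrt2$, so
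\[
\mu_{SHKC}=\frac{8\eta}{m}\big(2+\eta(4+\sqrt2)\big)<\frac{60\eta}{m}.
\]
There are $k+1$ \emph{negative} vertices with $(x,y)=(-1,1)$, $m-k$ \emph{neutral} vertices with $(x,y)=(0,0)$, and one \emph{positive} vertex with $(x,y)=(1,0)$. Neutral vertices always have zero gradient. The first training set consists of the neutral vertices and $k$ negative ones. The second exchanges a neutral vertex with the positive one. Let $j$ be the remaining negative vertex.

Start at $\theta_0=\eta/(20m)$ and $\omega_0=1/2$. In the first run no vertex is active, so the parameters never move and $f_j(\p_2)=1/2$.

Write $(\theta_t,\omega_t)$ for the second run. For $|s|\le1/2$, both losses have $|\ell_i'(s)|\in[1/5,1]$, with positive sign for label $0$ and negative sign for label $1$. In step one only the positive vertex is active, with logit $\theta_0/2$. So for some $a\in[1/5,1]$,
\[
\theta_1=\theta_0-\frac{\eta a}{2m}\in\Big[-\frac14,\,0\Big),\qquad
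\omega_1=\frac12-\frac{\eta a\theta_0}{m}\in\Big[\frac25,\frac12\Big].
\]
Exactly the $k$ negative training vertices have now flipped. In step two they alone contribute, with logit $\omega_1|\theta_1|\le1/8$. So for some $b\in[1/5,1]$,
\begin{equation}\label{eq:step2}
\theta_2=\theta_1-\frac{\eta k}{m}\,b\,\omega_1,\qquad
\omega_2=\omega_1+\frac{\eta k}{m}\,b\,|\theta_1| .
\end{equation}
Both have absolute value at most $3/4$, so (ii) and (iii) hold throughout. The logit at $j$ is $\omega_2|\theta_2|\ge(2/5)^2\eta k/(5m)$. As $\sigma$ is increasing and $\sigma'\ge1/5$ on $[0,1/2]$,
\[
f_j(\p'_2)-\frac12\ge\frac{4\eta k}{625\,m}\ge\frac{\eta k}{160\,m}.
\]

For the last claim, keep the same data and take $\psi$ to be the identity. Use the loss $f$ for label $0$ and $\min\{1-f,1/2\}$ for label $1$. The negative vertices start on the flat part of their loss. So the first run is again stationary, now with $f_j<1/2$, and step one of the second run is unchanged. In step two the positive vertex has the same gradient as each negative one, because $\sigma'$ is even. Thus~\eqref{eq:step2} holds with $k+1\le m$ in place of $k$, and the same estimates apply.
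\end{proof}

\end{document}
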